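\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\range}{\mbox{\sc Range}}
\newcommand{\roots}{\mbox{\sc Roots}}
\newcommand{\lock}{\mbox{\sc Lock}}
\newcommand{\codelock}{\mbox{\sc CodeLock}}
\newcommand{\certified}{\mbox{\sc Certified}}
\newcommand{\atleast}{\mbox{\sc AtLeast}}
\newcommand{\among}{\mbox{\sc Among}}
\newcommand{\alldiff}{\mbox{\sc AllDifferent}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\issol}{\mathit{Sol}}
\newcommand{\isref}{\mathit{Ref}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP/poly}}
\newcommand{\derand}{\mathrm{prAM}=\mathrm{prNP}}

\begin{document}

\title{Beyond \range\ and \roots:\\ No Toolkit Decomposes All Tractable
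Constraints\\ Unless the Polynomial Hierarchy Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\range\ and \roots\ were proposed as two patterns from which many global
constraints inherit a propagation algorithm. We ask whether any tractable
toolkit of patterns can do this, at polynomial size and with no loss of
pruning, for every tractable constraint. When ``tractable'' means
propagated by polynomial-size circuits, we prove that such a toolkit exists
if and only if $\collapse$. Unless this inclusion holds, every toolkit
already fails on 3-CNF formulas whose satisfiability, under every partial
assignment, is decided by unit propagation and the pure literal rule. This
lower bound allows any re-encoding with auxiliary variables and any solver
that is sound on all networks, including solvers that search and learn. For
uniform algorithms, and assuming that Arthur--Merlin protocols can be
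derandomised, a universal toolkit exists if and only if an optimal
propositional proof system does. Under a non-uniform nondeterministic
exponential time hypothesis, every solver needs decompositions of cost
$2^{\Omega(N)}$ for some tractable constraints on $N$ Boolean variables.
\end{abstract}

\section{Introduction}

A constraint toolkit cannot contain a specialised algorithm for every
global constraint that its users need. It offers a few primitives, and
other constraints are decomposed into them. Bessiere, Hebrard, Hnich,
Kiziltan and Walsh \cite{rr} showed that two primitives, \range\ and
\roots, together with elementary constraints, specify more than seventy
global constraints. They sorted their decompositions into three situations.
Some lose no pruning. Some lose pruning because the global constraint is
NP-hard to propagate. The others lose pruning although a polynomial
propagator exists.

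Only the third situation looks avoidable. One may hope to remove it with
cleverer decompositions, or with a few more patterns. Is there a toolkit
into which \emph{every} tractable constraint can be decomposed without
hindering propagation?

The known lower bounds each concern one kind of toolkit. Bessiere,
Katsirelos, Narodytska and Walsh \cite{bknw} proved that decompositions
into clauses have the power of monotone circuits. Hence \alldiff\ has no
such decomposition of polynomial size, and the bound is now
$2^{n^{\Omega(1)}}$ \cite{cgrss}. Sheshadri \cite{sheshadri} recently
obtained an exponential bound for a function in P against monotone circuits
whose gates are linear programs, when the bit length of their data is
counted. Each of these obstacles is removed by adding one propagator: a
flow algorithm in the first case and Gaussian elimination in the second.
Arguments that apply to arbitrary algorithms are also known, for
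decomposition \cite{bhhw}, compilation \cite{selman} and preprocessing
\cite{szeider}. They rely on the target problem being NP-hard, so they say
nothing about the third situation.

We prove that the third situation is unavoidable unless the polynomial
hierarchy collapses. More exactly, if tractability is measured by circuit
size, a universal toolkit exists if and only if $\collapse$
(Theorem~\ref{thm:main}). The negative half is strong in three ways.
First, the hard constraints are 3-CNF formulas, and hence conjunctions of
occurrence constraints on at most three variables. Under any partial
assignment, unit propagation and the pure literal rule find a solution in
linear time whenever there is one. Second, the decomposition may use any
auxiliary variables and may take any time to construct. The solver may
search, learn or guess a proof, provided that it is sound on all networks.
Third, on a distribution of inconsistent domains that is easy to sample, a
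decomposition cannot even detect an inverse polynomial fraction of the
failures (Corollary~\ref{cor:avg}).

The difficulty lies in handling all decompositions. An unsatisfiable
formula may be hard for a given solver, but it can be decomposed into the
constraint \emph{false}. Nor can we easily verify that a network is
equivalent to the constraint it claims to decompose. We therefore turn each
unsatisfiable formula $\varphi$ into a constraint $\lock_\varphi$ whose
decompositions can be tested on random samples. Any small network that
passes the test proves that $\varphi$ is unsatisfiable, whether or not it
is a correct decomposition.

This correspondence with proofs has other consequences. For uniform
algorithms, under a standard derandomisation assumption, the existence of a
universal toolkit is equivalent to that of an optimal proof system
(Theorem~\ref{thm:uniform}), a question of Kraj\'{\i}\v{c}ek and Pudl\'ak
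\cite{kp}. Under a non-uniform nondeterministic exponential time
hypothesis, every solver has tractable constraints on which it improves on
a table only by a constant factor in the exponent (Theorem~\ref{thm:exp}).
Finally, a computational secret sharing scheme for all monotone functions
given by general Boolean circuits yields witness encryption for NP
(Theorem~\ref{thm:we}).

Section~\ref{sec:back} defines solvers and decompositions.
Section~\ref{sec:lock} introduces \lock, and Section~\ref{sec:prop}
propagates it. Section~\ref{sec:dec} turns its decompositions into proofs.
Section~\ref{sec:univ} derives the results above, and
Section~\ref{sec:concl} lists some open questions.

\section{Formal background}\label{sec:back}

A constraint $C$ is a set of assignments, its \emph{solutions}, to
variables with explicitly listed finite domains. Its \emph{size} is the sum
of the sizes of these initial domains. Set variables are treated as vectors
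of Boolean variables. A \emph{state} $D$ gives each variable $X$ a subset
$D(X)$ of its initial domain. We write $\tau\in D$ if the assignment $\tau$
uses only values of $D$. The state is \emph{live} if it contains a solution
and \emph{dead} otherwise. On Boolean variables, a state with no empty
domain is a partial assignment.

A \emph{checker} for $C$ is a Boolean circuit that reads a state, one bit
per value, and accepts exactly the live states. Generalised arc consistency
(GAC) is enforced by one call to a checker per value, and a GAC propagator
gives a checker \cite{bhhw}. A family of constraints is \emph{tractable} if
its members have checkers of size polynomial in their own size.

We want lower bounds that do not depend on how a solver works, so we keep
only its soundness.

\begin{definition}
A \emph{solver} is a pair of predicates $\issol(\net,\tau,\sigma)$ and
$\isref(\net,D,\pi)$ on strings, computed by polynomial-size circuits, that
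never both hold with the same $\net$ and with $\tau\in D$. It is
\emph{uniform} if both are computable in polynomial time.
\end{definition}

The string $\net$ describes a network, which may have auxiliary variables.
The assignment $\tau$ and the state $D$ concern its other variables.
$\issol$ says that the auxiliary values $\sigma$ extend $\tau$ to a
solution of $\net$, and we call $\sigma$ a \emph{completion} of $\tau$.
$\isref$ says that $\pi$ is a \emph{refutation} of $\net$ in state $D$.

\begin{definition}
A string $\net$ is a \emph{decomposition of $C$ of cost at most $s$} if
$|\net|\le s$, every solution of $C$ has a completion of length at most
$s$, and every dead state of $C$ has a refutation of length at most $s$.
\end{definition}

For example, take a toolkit of polynomial propagators, such as those given
for \range\ and \roots\ in \cite{rr}. Let $\isref$ ignore $\pi$, propagate
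to a fixpoint and accept if a domain is emptied. A network that specifies
$C$ and does not hinder propagation is then a decomposition of cost
polynomial in its length. For a solver that branches or learns, $\pi$ is a
trace of its run, so the cost also accounts for running time. One may
equally let $\pi$ be a proof in any propositional proof system.

The inclusion $\collapse$ says that unsatisfiability has nondeterministic
circuits of polynomial size. It collapses the polynomial hierarchy to its
third level \cite{yap}. We write $\derand$ for the statement that every
promise problem with an Arthur--Merlin protocol is solved by a
nondeterministic polynomial-time machine. This holds if some language
decidable in time $2^{O(n)}$ needs nondeterministic circuits of size
$2^{\Omega(n)}$ for all large $n$ \cite{mv}.

\section{Greedy formulas and the \lock\ constraint}\label{sec:lock}

\subsection{Greedy formulas}

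We view a CNF formula as one global constraint on all of its variables.
Under a partial assignment, the \emph{residual} formula is obtained by
deleting satisfied clauses and false literals. \emph{Simplification}
applies two rules of Davis and Putnam \cite{dp} in any order, until neither
applies or a clause becomes empty. One makes the literal of a residual unit
clause true. The other makes a \emph{pure} literal true, that is, a literal
which occurs in the residual formula while its negation does not. Both
rules preserve satisfiability.

\begin{definition}
A formula is \emph{greedy} if, from every live partial assignment,
simplification satisfies all the clauses.
\end{definition}

A state of a greedy formula is thus live if and only if simplification
succeeds. With occurrence counters this takes linear time, and GAC takes
quadratic time. In particular, the greedy 3-CNF formulas form a tractable
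family. This test cannot simply be added to a toolkit, because it is
unsound on other formulas. For instance, $(A\vee B)\wedge(\neg A\vee\neg
B)$ is satisfiable although neither rule applies.

Formulas in 3-CNF are among the simplest constraints specified with
\roots. Give each variable $X$ a partner $\bar X$ and require each of the
values 0 and 1 to occur in $[X,\bar X]$. A clause then requires the value 1
to occur among at most three variables. All of these are \atleast\
constraints, and by \cite{rr},
\[
\atleast([X_1,..,X_k],d,1)\quad\mbox{iff}\quad
\roots([X_1,..,X_k],S,\{d\})\ \wedge\ |S|\ge1 .
\]
The partners are determined by the original variables and affect none of
our arguments. Our results on greedy formulas therefore also apply to
tractable conjunctions of \atleast\ constraints, a special case of the
conjunctions of \among\ constraints studied in \cite{dalmau}.

\subsection{The \lock\ constraint}

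Let $\varphi$ be a 3-CNF formula with $n$ variables and $m\ge1$ clauses,
written with $\ell\ge n+m$ bits. We assume that each clause $c$ involves a
set $I_c\subseteq\{1,..,n\}$ of exactly three variables, and we write
$f_c\in\{0,1\}^{I_c}$ for the assignment that falsifies it. Arithmetic on
bits is modulo 2.

Below, $i$ and $j$ range over $1,..,n$, $a$ and $e$ over bits, $c$ over
clauses, and $v$ over $\{0,1\}^{I_c}$. The formula $\lock_\varphi$ has
Boolean variables $R_i^a$, $Q_{c,v}$, $P_{c,v}$ and $E_{ij}^{a,e}$, and
some chain variables introduced shortly. We call the $P_{c,v}$ and the
$E_{ij}^{a,e}$ \emph{switches}. For each $i$, $c$, $v$ and
$z\in\{0,1\}^{I_c}$, the set of seven switches
\[
K(i,c,v,z)=\{P_{c,v}\}\cup
\{E_{ij}^{0,\,z_j},\ E_{ij}^{1,\,z_j+v_j+f_{c,j}}\mid j\in I_c\}
\]
is a \emph{key}. List the keys as $K_1,\ldots,K_L$, where $L=64nm$. For
each $i$, introduce \emph{chain variables} $V_{i,1},\ldots,V_{i,L-1}$, and
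let $V_{i,0}$ stand for the literal $R_i^1$ and $V_{i,L}$ for the literal
$\neg R_i^0$. With $I_c=\{j_1,j_2,j_3\}$, the clauses of $\lock_\varphi$
are
\begin{align}
& R_i^0\vee R_i^1, \label{c:choice}\\
& \neg R_i^a\vee E_{ij}^{a,0}\vee E_{ij}^{a,1}, \label{c:point}\\
& P_{c,v}\vee R_{j_1}^{1+v_{j_1}}\vee Q_{c,v}
  \quad\mbox{and}\quad
  \neg Q_{c,v}\vee R_{j_2}^{1+v_{j_2}}\vee R_{j_3}^{1+v_{j_3}},
  \label{c:test}\\
& \neg V_{i,h-1}\vee V_{i,h}\vee Z
  \qquad(1\le h\le L,\ Z\in K_h). \label{c:chain}
\end{align}
This 3-CNF formula has $O(n^2m)$ variables and clauses, and is built from
$\varphi$ in polynomial time.

The intuition is as follows. The $R_i^a$ choose a vector $r\in\{0,1\}^n$,
and clauses (\ref{c:test}) require the switch $P_{c,v}$ for each pattern
$v=r|_{I_c}$. The four switches $E_{ij}^{a,e}$ of a pair $(i,j)$ are the
points $(a,e)$ of a plane. If both values of $r_i$ remain possible, clauses
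(\ref{c:point}) leave a line in each plane $(i,j)$, and the slopes of these
lines spell out a second vector $b$. A key exhibits a pattern $v$ such that
$v+b|_{I_c}$ falsifies $c$. Clauses (\ref{c:chain}) make $R_i^0$ and
$R_i^1$ exclusive, but a single available key breaks all $n$ chains at
once.

Some ingredients are borrowed. Indexing variables by local patterns of an
unsatisfiable formula is standard in monotone complexity \cite{gp,hp}. The
relation between a random line and a point on it is the usual correlation
for oblivious transfer \cite{beaver}. The use of local ambiguity to expose
a hidden structure resembles a construction of Kuperberg \cite{kuperberg}.

\section{Propagating the \lock\ constraint}\label{sec:prop}

Under a partial assignment, a switch is \emph{off} if it is set to 0 and
\emph{on} otherwise. A key is on if all its switches are. An index $i$ is
\emph{open} if, for all $j$ and $a$, at least one of $E_{ij}^{a,0}$ and
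$E_{ij}^{a,1}$ is on.

If no key is on, then for each $i$ and $h$ one of the clauses
(\ref{c:chain}) has a false switch. Together with (\ref{c:choice}), these
clauses give a cycle of implications
\begin{equation}\label{cycle}
R_i^1=V_{i,0}\to V_{i,1}\to\cdots\to V_{i,L}=\neg R_i^0\to R_i^1 .
\end{equation}

\begin{lemma}\label{lem:dead}
Let $\varphi$ be unsatisfiable. A partial assignment under which no key is
on and some index is open is dead for $\lock_\varphi$.
\end{lemma}

\myproof Suppose that a solution $\tau$ extends it. By (\ref{cycle}), for
each $j$ exactly one of $R_j^0$ and $R_j^1$ is true in $\tau$. Call it
$R_j^{r_j}$. Let $i$ be open. For each $j$, choose bits $z_j$ and $b_j$
such that $E_{ij}^{0,z_j}$ and $E_{ij}^{1,z_j+b_j}$ are on.

As $\varphi$ is unsatisfiable, $r+b$ falsifies some clause $c$. Put
$v=r|_{I_c}$, so that $b_j=v_j+f_{c,j}$ for $j\in I_c$. The three variables
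$R_j^{1+v_j}$ with $j\in I_c$ are false in $\tau$. By (\ref{c:test}),
$P_{c,v}$ is true in $\tau$, and is therefore on. Thus the key
$K(i,c,v,z|_{I_c})$ is on, a contradiction. \myqed

\begin{theorem}\label{thm:greedy}
If $\varphi$ is unsatisfiable, then $\lock_\varphi$ is greedy.
\end{theorem}

\myproof Simplification takes a live partial assignment to a live partial
assignment $\rho$ whose residual formula has no empty clause, no unit
clause and no pure literal. We show that this residual formula has no
clause at all. Switches occur only positively, so none occurs in it. Hence
$\rho$ satisfies every clause containing a switch that is on.

\emph{Case 1: some key $K_g$ is on.} All clauses (\ref{c:chain}) with $h=g$
are satisfied. Without them, each chain falls into a part attached to
$R_i^1$ and a part attached to $R_i^0$. Reverse the polarity of the chain
variables $V_{i,h}$ with $g\le h<L$. Each part now consists of implications
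directed away from its $R$ variable. Order the variables by taking first
the $Q_{c,v}$, then the $R_i^a$, then the chain variables by increasing
distance from their $R$ variable, and last the switches.

Every remaining clause has at most one negative literal, and the variable
of that literal precedes the other variables of the clause. Suppose that
the residual formula has a clause, and take the last variable that occurs
in this formula. It cannot occur negatively, since its clause would contain
a second, later variable. So it gives a pure literal, which is impossible.

\emph{Case 2: no key is on.} Since $\rho$ is live, Lemma~\ref{lem:dead}
shows that no index is open. So for each $i$ some clause (\ref{c:point})
has both switches off. This clause is neither unit nor empty, so $\rho$
assigns $R_i^0$ or $R_i^1$. No implication of (\ref{cycle}) is unit or
empty either. Thus a true literal on the cycle has a true successor, and a
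false one has a false predecessor. It follows that $\rho$ assigns the whole
cycle. Only the $Q_{c,v}$ can now occur in the residual formula. As a
clause contains at most one of them, any residual clause would be unit or
empty. \myqed

Note that the partial assignment may fix any variables of $\lock_\varphi$,
including those in the chains.

\section{Decomposing the \lock\ constraint}\label{sec:dec}

We first describe solutions and dead states that can be sampled without
knowing whether $\varphi$ is satisfiable. We then use them to test a
network.

\subsection{Sampling solutions and failures}\label{sec:sample}

For $r\in\{0,1\}^n$ and $u\in\{0,1\}^{n\times n}$, let $x(r,u)$ be the
following assignment. The variable $R_i^a$ is true iff $a=r_i$. The chain
variables $V_{i,h}$ take the value $r_i$. The variable $Q_{c,v}$ takes the
value of $R_{j_2}^{1+v_{j_2}}\vee R_{j_3}^{1+v_{j_3}}$. The true switches
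are exactly
\[
P_{c,\,r|_{I_c}}\ \mbox{ for all }c,\qquad
E_{ij}^{\,r_i,\,u_{ij}}\ \mbox{ for all }i,j .
\]
For $b\in\{0,1\}^n$ and $t\in\{0,1\}^{n\times n}$, let $y(b,t)$ be the
partial assignment that turns off
\[
P_{c,\,b|_{I_c}+f_c}\ \mbox{ for all }c,\qquad
E_{ij}^{a,e}\ \mbox{ whenever }e\ne ab_j+t_{ij},
\]
and assigns nothing else.

\begin{lemma}\label{lem:sample}
(1) Every $x(r,u)$ is a solution of $\lock_\varphi$.
(2) If $\varphi$ is unsatisfiable, every $y(b,t)$ is dead.
(3) If $w$ satisfies $\varphi$, the map $(b,t)\mapsto(r,u)$ given by
$r=b+w$ and $u_{ij}=r_ib_j+t_{ij}$ is a bijection, and $x(r,u)\in y(b,t)$.
\end{lemma}

\myproof (1) Clauses (\ref{c:choice}) and (\ref{c:point}) and the second
clause of (\ref{c:test}) hold by definition. Clauses (\ref{c:chain}) hold
because $V_{i,0},\ldots,V_{i,L}$ all equal $r_i$. The first clause of
(\ref{c:test}) is satisfied by $P_{c,v}$ if $v=r|_{I_c}$, and by one of its
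other literals if not.

(2) Every index is open under $y(b,t)$. If the six $E$ switches of
$K(i,c,v,z)$ are on, then $z_j=t_{ij}$ and $z_j+v_j+f_{c,j}=b_j+t_{ij}$ for
$j\in I_c$. Hence $v=b|_{I_c}+f_c$, and $P_{c,v}$ is off. So no key is on,
and Lemma~\ref{lem:dead} applies.

(3) From $(r,u)$ we recover $b$ and then $t$, so the map is a bijection. We
must check that the true switches of $x(r,u)$ are on under $y(b,t)$. For
the $E$ switches this is the definition of $u$. The switch
$P_{c,r|_{I_c}}$ is off only if $w=r+b$ falsifies $c$, which it does not.
\myqed

Part (3) is the crucial property. A single model of $\varphi$ makes
\emph{all} the states $y(b,t)$ live, and it does so with solutions whose
distribution we can sample without knowing the model.

\subsection{From decompositions to proofs}

A \emph{sampler} is a family of polynomial-size circuits that maps a
formula $\varphi$ and a random seed to an assignment $x$ and a state $y$,
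with the following property. If $\varphi$ is satisfiable, the distributions
of $x$ and $y$ have a coupling in which $x\in y$ always holds. The sampler
is \emph{uniform} if it runs in polynomial time. By
Lemma~\ref{lem:sample}(3), drawing $r,u,b,t$ at random gives a uniform
sampler, which we call the \lock\ sampler.

Given a solver and a sampler, we say that $\net$ \emph{passes for $\varphi$
at cost $s$} if $|\net|\le s$, every possible $x$ has a completion of
length at most $s$, and $y$ has a refutation of length at most $s$ with
probability at least $1/s$. If $\varphi$ is unsatisfiable, then by
Lemma~\ref{lem:sample} a decomposition of $\lock_\varphi$ of cost at most
$s$ passes at cost $s$ for the \lock\ sampler.

\begin{theorem}\label{thm:proofs}
Fix a solver and a sampler.
\begin{enumerate}
\item For all $\ell,s\ge1$ there is a nondeterministic circuit of size
$(\ell+s)^{O(1)}$ on formulas $\varphi$ of length $\ell$ that rejects every
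satisfiable $\varphi$, and accepts every $\varphi$ for which some $\net$
passes at cost $s$.
\item If the solver and the sampler are uniform and $\derand$, then one
nondeterministic polynomial-time machine does the same on inputs
$(\varphi,1^s)$.
\end{enumerate}
\end{theorem}

\myproof Fix $\varphi$ and $\net$ with $|\net|\le s$. A seed scores one
point if its $x$ has a completion of length at most $s$, and one point if
its $y$ has a refutation of length at most $s$. Let $\mu(\varphi,\net)$ be
the expected score. It depends only on the separate distributions of $x$
and $y$.

If $\net$ passes at cost $s$, then $\mu(\varphi,\net)\ge1+1/s$. If
$\varphi$ is satisfiable, we compute the expectation in the coupling. There
$x\in y$, so the soundness of the solver forbids scoring both points. Hence
$\mu(\varphi,\net)\le1$ for every $\net$.

We now use a union bound, as in Occam's razor \cite{occam}. Draw
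$k=8s^2(\ell+s+3)$ independent seeds. Scores lie in $[0,2]$. By Hoeffding's
inequality, their average differs from $\mu(\varphi,\net)$ by $1/(2s)$ or
more with probability at most
\[
2\exp(-k/(8s^2))=2\exp(-\ell-s-3).
\]
There are fewer than $2^{\ell+s+1}$ pairs $(\varphi,\net)$. So with
probability at least $2/3$ the list of seeds is \emph{good}, meaning that
the difference is below $1/(2s)$ for all pairs at once.

Given the seeds and $\varphi$, a verifier guesses $\net$ together with a
completion and a refutation for each seed, all of length at most $s$. It
accepts if at least $k(1+1/(2s))$ of these $2k$ completions and refutations
are valid. If the list is good, the verifier has no accepting guess when
$\varphi$ is satisfiable, and has one when some $\net$ passes. Wiring in a
good list proves (1). In the uniform case, sending a random list is an
Arthur--Merlin protocol for the same promise problem, which proves (2).
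\myqed

\section{Universal toolkits}\label{sec:univ}

\subsection{Polynomial-size propagators}

We can now answer the question of the introduction. Statement (2) below
describes the best toolkit one could ask for: a single global constraint,
with no auxiliary variables and no loss of pruning. Statement (4) asks for
far less.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item $\collapse$.
\item There is a global constraint $\certified[\alpha]$, with a string
parameter $\alpha$, whose live states are recognised from $(\alpha,D)$ by
polynomial-size circuits, and such that the members of any tractable family
are instances of it with parameters of polynomial length.
\item Some solver has decompositions of polynomial cost for every tractable
family.
\item Some solver has decompositions of polynomial cost for the greedy
3-CNF formulas.
\end{enumerate}
\end{theorem}

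\myproof (1)$\Rightarrow$(2). Consider a circuit $G$ that reads the states
of given variables. Call $G$ \emph{valid} if, for every state $D$ and
variable $X$,
\[
G(D)=\bigvee_{d\in D(X)}G(D|_{X=d}),
\]
where $D|_{X=d}$ replaces $D(X)$ by $\{d\}$. Every checker is valid.
Conversely, if $G$ is valid, applying the identity to each variable in turn
gives $G(D)=\bigvee_{\tau\in D}G(\tau)$. So $G$ is a checker for the set of
assignments that it accepts.

Validity is in coNP. By (1), there is a verifier $W$, computed by
polynomial-size circuits, that accepts $(G,\kappa)$ only if $G$ is valid,
and accepts it for some $\kappa$ of polynomial length whenever $G$ is
valid. Let $\certified[G,\kappa]$ hold on $\tau$ iff
$W(G,\kappa)\wedge G(\tau)$, and let malformed parameters give the
constraint \emph{false}. For all $G$ and $\kappa$, a state $D$ is live iff
$W(G,\kappa)\wedge G(D)$. A constraint with checker $G$ equals
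$\certified[G,\kappa]$ for a suitable short $\kappa$.

(2)$\Rightarrow$(3). Take the solver whose networks are single \certified\
constraints. Both $\issol$ and $\isref$ are computed by the test for live
states.

(3)$\Rightarrow$(4). The greedy 3-CNF formulas are a tractable family.

(4)$\Rightarrow$(1). By Theorem~\ref{thm:greedy}, there is a polynomial $p$
such that $\lock_\varphi$ has a decomposition of cost at most $p(\ell)$ for
every unsatisfiable $\varphi$ of length $\ell$. Apply
Theorem~\ref{thm:proofs}(1) to the \lock\ sampler with $s=p(\ell)$. We
obtain nondeterministic circuits of polynomial size that accept exactly the
unsatisfiable 3-CNF formulas. \myqed

Clauses with three literals are necessary here. For a 2-CNF formula, adding
all implied clauses with at most two literals gives a polynomial
decomposition on which unit propagation enforces GAC.

Theorem~\ref{thm:proofs} needs only a small fraction of the failures to be
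detected. So the loss of pruning is not confined to a few exceptional
states.

\begin{corollary}\label{cor:avg}
Unless $\collapse$, for every solver and every positive integer polynomial
$p$ there are infinitely many unsatisfiable $\varphi$ with the following
property, where $s=p(\ell)$. If a network of length at most $s$ gives every
solution of the greedy formula $\lock_\varphi$ a completion of length at
most $s$, then less than a fraction $1/s$ of the dead states $y(b,t)$ have
a refutation of length at most $s$.
\end{corollary}

\myproof Otherwise some network passes at cost $p(\ell)$ for all but
finitely many unsatisfiable $\varphi$. Theorem~\ref{thm:proofs}(1), with
the exceptions wired in, gives $\collapse$. \myqed

\subsection{Polynomial-time propagators}

The propagator for $\lock_\varphi$ is correct under the promise that
$\varphi$ is unsatisfiable. In a catalog, one expects a single algorithm
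that is correct for all values of the parameters. We therefore define a
\emph{polynomial global constraint} to be a family $C_\alpha$, indexed by
all strings $\alpha$, with two polynomial-time algorithms. One lists the
variables and initial domains of $C_\alpha$. The other decides from
$(\alpha,D)$ whether $D$ is live. A uniform solver is \emph{universal} if
every polynomial global constraint has decompositions of cost polynomial in
$|\alpha|$.

A \emph{proof system} is a polynomial-time predicate $\Pi(\varphi,\kappa)$
such that a 3-CNF formula $\varphi$ is unsatisfiable iff it has a proof
$\kappa$ accepted by $\Pi$. It is \emph{optimal} if, for every proof system
$\Pi'$, each $\varphi$ with a $\Pi'$-proof $\kappa$ has a $\Pi$-proof of
length polynomial in $|\varphi|+|\kappa|$ \cite{kp}. Optimal proof systems
are known to give complete problems for several promise classes \cite{kmt},
and part (1) below follows that pattern. Part (2) relies on \lock.

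\begin{theorem}\label{thm:uniform}
(1) If an optimal proof system exists, so does a universal uniform solver.
(2) If $\derand$, the converse holds.
\end{theorem}

\myproof (1) Let $\Pi$ be optimal. From a circuit $G$ we can compute in
polynomial time a 3-CNF formula $\theta_G$ that is unsatisfiable iff $G$ is
valid. Define \certified\ as before, with
$W(G,\kappa)=\Pi(\theta_G,\kappa)$. This gives a uniform solver.

Let $C_\alpha$ be a polynomial global constraint. A checker $G_\alpha$ for
it is computable from $\alpha$ in polynomial time. Extend $\Pi$ by also
accepting $\alpha$ as a proof of $\theta_{G_\alpha}$. This is a proof
system, since every $G_\alpha$ is valid. By optimality,
$\theta_{G_\alpha}$ has a $\Pi$-proof $\kappa$ of length polynomial in
$|\alpha|$, and $C_\alpha=\certified[G_\alpha,\kappa]$.

(2) Apply Theorem~\ref{thm:proofs}(2) to a universal uniform solver and the
\lock\ sampler. Let a $\Pi$-proof of $\varphi$ be a string $1^s$ together
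with an accepting run of the resulting machine on $(\varphi,1^s)$. No
satisfiable formula has such a proof.

Let $\Pi'$ be any proof system. Define $C_\alpha$ to be $\lock_\varphi$ if
$\alpha=(\varphi,\kappa)$ is accepted by $\Pi'$, and a fixed trivial
constraint otherwise. By Theorem~\ref{thm:greedy}, this is a polynomial
global constraint. Hence, if $\kappa$ is a $\Pi'$-proof of $\varphi$, then
$\lock_\varphi$ has a decomposition of cost polynomial in
$|\varphi|+|\kappa|$, and $\varphi$ has a $\Pi$-proof of length polynomial
in $|\varphi|+|\kappa|$. In particular, every unsatisfiable formula has a
$\Pi$-proof. So $\Pi$ is an optimal proof system. \myqed

\subsection{Exponential cost}

Every constraint on $N$ Boolean variables can be posted as a table of size
$2^{O(N)}$. Under a stronger assumption, no solver does essentially better
on all tractable constraints. The assumption is a non-uniform
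nondeterministic exponential time hypothesis, in the spirit of
\cite{nseth}.
\begin{description}
\item[(H)] There are $\delta,\Delta>0$ such that, for infinitely many $n$,
no nondeterministic circuit of size $2^{\delta n}$ recognises
unsatisfiability of 3-CNF formulas with $n$ variables and at most
$\Delta n$ clauses.
\end{description}
The formula $\lock_\varphi$ is too large to give a tight bound. We drop its
chains and replace its $n^2$ planes by $5n$ planes, using an intersecting
code \cite{cohen}. The resulting constraint is tractable, but is no longer
given as a 3-CNF formula.

\begin{theorem}\label{thm:exp}
Assume (H). There is a tractable family of Boolean constraints with the
following property. For every solver there is $\varepsilon>0$ such that
infinitely many members have no decomposition of cost at most
$2^{\varepsilon N}$, where $N$ is their number of variables.
\end{theorem}

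\myproof We first choose linear forms $g_1,\ldots,g_{5n}$ on $\{0,1\}^n$
such that, however they are split into two groups, one group has rank $n$.
If both groups have lower rank, there are two nonzero vectors such that
each form vanishes on at least one of them. For random forms, this has
probability at most $4^n(3/4)^{5n}<1$. So suitable forms exist.

The constraint $\codelock_\varphi$ has the $N=8m+20n$ variables $P_{c,v}$
and $E_h^{a,e}$, where $1\le h\le5n$. Identify an assignment with its set
of true variables. For $r,b\in\{0,1\}^n$ and $u,t\in\{0,1\}^{5n}$, put
\begin{align*}
A(r,u)&=\{P_{c,v}\mid v=r|_{I_c}\}\cup\{E_h^{a,e}\mid a=g_h(r),\ e=u_h\},\\
B(b,t)&=\{P_{c,v}\mid v\ne b|_{I_c}+f_c\}\cup
        \{E_h^{a,e}\mid e=a\,g_h(b)+t_h\}.
\end{align*}
Then $A(r,u)\subseteq B(b,t)$ iff $r+b$ satisfies $\varphi$ and
$u_h=g_h(r)g_h(b)+t_h$ for all $h$.

An index $h$ is \emph{full} in a set $Z$ if $Z$ contains some $E_h^{0,e}$
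and some $E_h^{1,e'}$. The set $Z$ is \emph{high} if the forms of its full
indices have rank $n$, and \emph{low} otherwise. A high $Z$ is a solution
of $\codelock_\varphi$ iff it is contained in no $B(b,t)$. A low $Z$ is a
solution iff it contains some $A(r,u)$.

\emph{Tractability.} If $Z$ is high and $Z\subseteq B(b,t)$, each full
index prescribes $g_h(b)=e+e'$. This leaves at most one candidate for $b$.
If $Z$ is low, the forms of the indices that are not full have rank $n$.
Each of these indices allows at most one value of $g_h(r)$, which leaves at
most one candidate for $r$. In either case, Gaussian elimination finds the
candidate, and the bits of $t$ or $u$ are then tested separately. So
solutions are recognised by polynomial-size circuits.

Let $\varphi$ be unsatisfiable, let $Z$ be a solution and let
$Z\subseteq Z'$. If $Z$ is high, then $Z'$ is high and lies in no $B(b,t)$.
If $Z$ is low, then $Z'$ contains some $A(r,u)$, and hence also lies in no
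$B(b,t)$. In both cases $Z'$ is a solution. A state with no empty domain is
therefore live iff its largest assignment is a solution. So the constraints
$\codelock_\varphi$ with $\varphi$ unsatisfiable form a tractable family.

\emph{Lower bound.} Let $x$ be a random $A(r,u)$, and let $y$ set to 0 the
variables outside a random $B(b,t)$. If $w$ satisfies $\varphi$, the
bijection given by $r=b+w$ and $u_h=g_h(r)g_h(b)+t_h$ couples them with
$x\in y$. So this is a sampler. Every $A(r,u)$ is low and is a solution.
Every $B(b,t)$ is high and is not a solution, so $y$ is dead when $\varphi$
is unsatisfiable. In that case a decomposition of cost at most $s$ passes
at cost $s$.

Suppose that all but finitely many members had decompositions of cost at
most $2^{\varepsilon N}$. When $m\le\Delta n$ we have $N\le(8\Delta+20)n$.
Theorem~\ref{thm:proofs}(1) then gives nondeterministic circuits of size
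$(n2^{\varepsilon N})^{O(1)}$ for the problem in (H), for all large $n$.
The constant in the exponent does not depend on $\varepsilon$. For small
enough $\varepsilon$ this contradicts (H). \myqed

\subsection{An application beyond constraint programming}

A similar question arises in cryptography. Yao's computational secret
sharing scheme needs only one-way functions, but the qualified sets must be
described by a monotone circuit (see \cite{kny}). Komargodski, Naor and
Yogev \cite{kny} handle all monotone functions in NP by also assuming
witness encryption \cite{ggsw}. Between the two lie the monotone functions
that have small circuits with negations. We show that witness encryption is
already necessary there.

A \emph{secret sharing scheme for circuits} is a pair of probabilistic
polynomial-time algorithms. Both receive a security parameter $1^\lambda$
and a Boolean circuit $G$ with one input per party. One splits a bit
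$\beta$ into shares. The other receives a set $A$ of parties with their
shares, and outputs a bit. If $G$ computes a monotone function, two
conditions must hold. When $G(A)=1$, the output is $\beta$ except with
negligible probability. When $G(A)=0$, the shares of $A$ for $\beta=0$ and
for $\beta=1$ are indistinguishable. Nothing is required for other $G$.

A \emph{witness encryption scheme} for 3-SAT encrypts a bit under a formula
$\varphi$ in polynomial time. Any model of $\varphi$ decrypts it in
polynomial time, except with negligible probability. If $\varphi$ is
unsatisfiable, encryptions of 0 and 1 are indistinguishable. In both
definitions, the conditions apply to every sequence of inputs of size
polynomial in $\lambda$, and distinguishers are polynomial-size circuits.

\begin{theorem}\label{thm:we}
If a secret sharing scheme for circuits exists, so does a witness
encryption scheme for 3-SAT.
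\end{theorem}

\myproof The parties are the switches of $\lock_\varphi$. Let $G(A)=1$ iff
simplification, in a fixed order, satisfies all clauses once the switches
outside $A$ are turned off. With the \lock\ sampler, let $A_x$ be the
switches true in $x$, and $A_y$ those on under $y$. If $\varphi$ is
unsatisfiable, $G$ tests whether the state is live, by
Theorem~\ref{thm:greedy}. It then computes a monotone function, and
$G(A_x)=1$ and $G(A_y)=0$ by Lemma~\ref{lem:sample}.

To encrypt $\beta$, first run $\lambda$ trials for each of the two bits. A
trial samples $x$, shares the bit and reconstructs it from $A_x$. If any
trial fails, output $\beta$ in the clear. Otherwise share $\beta$
independently $\lambda$ times. For each sharing, output a fresh random
$(b,t)$ and the shares of $A_{y(b,t)}$.

\emph{Correctness.} Given a model $w$, Lemma~\ref{lem:sample}(3) turns each
$(b,t)$ into a correctly distributed $x$ with $A_x\subseteq A_y$.
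Reconstruct from each $A_x$ and take the majority. Let $\eta$ be the
probability that a trial with the bit $\beta$ fails. If $\eta>1/4$, then
$\beta$ is sent in the clear except with probability $(3/4)^\lambda$. If
$\eta\le1/4$, the majority is wrong with probability at most
$\exp(-\lambda/8)$.

\emph{Security.} If $\varphi$ is unsatisfiable, some trial fails only with
negligible probability. Otherwise the ciphertext holds the shares of
$\lambda$ rejected sets, from independent sharings. Changing the secret in
one sharing at a time changes the acceptance probability of a distinguisher
by a negligible amount at each step. \myqed

\section{Conclusion}\label{sec:concl}

\range\ and \roots\ can specify every greedy 3-CNF formula, and a
linear-time algorithm detects every failure of such a formula. We have
shown that, unless $\collapse$, no solver that is sound on all networks
detects these failures at polynomial cost, whatever patterns it offers and
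however the formulas are re-encoded. The assumption cannot be weakened,
since the inclusion itself yields a universal global constraint with
polynomial-size propagators. For uniform algorithms, and assuming
$\derand$, the search for a universal toolkit is the search for an optimal
proof system.

Our hard constraints are built for the purpose, and the results say nothing
against any particular decomposition used in practice. Three questions
remain. Can the derandomisation assumption be removed from
Theorem~\ref{thm:uniform}? Does Theorem~\ref{thm:main} hold for tractable
networks of binary constraints over larger domains? Does it hold for the
tractable special cases of a single \roots\ constraint, when the domains of
all its variables can be reduced?

\end{document}
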